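\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\title{The price of memory in nonmonotone higher-order Taylor methods for convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonmonotone Taylor method of order $p$ accepts a trial point if it improves on an average of past objective values, in which the newest value has weight $u_k$. We determine what a long memory, that is, a small weight, costs on convex problems. For $p=1$ the cost is additive: with constant weight $u$, accuracy $\eps$ is reached in $\mathcal O(\eps^{-1}+u^{-1}\log(1/\eps))$ iterations. For every $p\ge2$ it is multiplicative: for any nonincreasing weights, the worst-case error after $k$ iterations has the exact order $(1+u_1+\dots+u_k)^{-p}$. The lower bound holds for smooth convex functions of six variables, with strictly convex subproblems that are solved exactly. In particular, if the reference value is the arithmetic mean of the past values, then cubic regularization needs $\exp(\Theta(\eps^{-1/2}))$ iterations in the worst case, whereas the gradient method with the same reference rule needs polynomially many on the same functions. Finally, one extra term in the update of the reference value makes the cost additive for all $p$.
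\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

This paper concerns convex problems of the composite form
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^n} f(x),\qquad f=F+h,
\end{equation}
where $F$ has a Lipschitz continuous derivative of order $p\ge1$ and $h$ is proper, closed and convex.

Taylor methods replace $F$ by its regularized Taylor polynomial of degree $p$ and keep $h$ as it is. The case $p=1$ is the proximal gradient method, which has the rate $\mathcal O(k^{-1})$ \cite{BT}. The case $p=2$ is cubic regularization, with the rate $\mathcal O(k^{-2})$ \cite{NP}. In general the rate is $\mathcal O(k^{-p})$ \cite{Nes}. Thus, among these monotone methods, a higher order gives a better rate.

Nonmonotone methods compare a trial point with a reference value $\cR_k\ge f(x_k)$. Grippo, Lampariello and Lucidi \cite{GLL} use the largest of several recent values, and Zhang and Hager \cite{ZH} use an average,
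\[
\cR_{k+1}=(1-u_{k+1})\cR_k+u_{k+1}f(x_{k+1}).
\]
The family in \cite{ZH} ranges from the monotone rule $u_k=1$ to the arithmetic mean $u_k=1/(k+1)$. For first-order nonmonotone methods, complexity bounds with the same order in $\eps$ as in the monotone case are proved in \cite{CST,GS1}; see also \cite{GS2}, and \cite{DM,KL} for composite problems. The convex $\mathcal O(1/k)$ bound of \cite{GRS} covers stochastic gradients but requires a short memory. Superlinear rates for the max-type rule are obtained in \cite{LMS}.

Nabou \cite{Nab} combined the averaged rule with Taylor models of any order in the method NHOTA, and obtained the convex rate $\mathcal O(k^{-p})$ when $u_k\ge u_{\min}>0$. The recurrence in that proof, with its normalization undone, gives a constant of order $u_{\min}^{-(2p+1)}$. The experiments in \cite{Nab}, however, show comparable behavior for weights between $0.05$ and $1$. We therefore ask how the convex complexity really depends on the weights, and whether the answer depends on $p$. To our knowledge, this has not been studied.

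\medskip\noindent\textbf{Contributions.} Let $U_k=u_1+\dots+u_k$.
\begin{enumerate}
\item For all $p$ and all weights, NHOTA has the rate $\mathcal O(U_k^{-p})$ (Theorem~\ref{th:upper}).
\item For $p=1$ much more is true. A constant weight $u$ adds only $\mathcal O(u^{-1}\log(1/\eps))$ iterations, and the arithmetic mean gives a polynomial rate (Theorem~\ref{th:first}).
\item Our main result is that for $p\ge2$ the order $(1+U_k)^{-p}$ is attained in $\R^6$, with $h=0$, for all nonincreasing weights and all parameters of the method (Theorem~\ref{th:lower}). Hence raising the order from one to two can turn a polynomial complexity into an exponential one (Corollary~\ref{cor:main}).
\item A corrected update of $\cR_k$, at no extra cost, needs $\mathcal O(\eps^{-1/p}+u^{-1}\log(1/\eps))$ iterations for all $p$ (Theorem~\ref{th:repair}).
\end{enumerate}

The lower bound adapts Whitney's idea of a function that is not constant on an arc of critical points \cite{Whi}, and uses a lacunary curve in the spirit of Assouad's embedding \cite{Ass}. Whitney's example was used for the subgradient method on nonconvex functions in \cite{RZ}. Other related constructions are the slow nonconvex examples of \cite{CGT,Du} and the smooth convex counterexamples of \cite{BP}. None of these concerns the acceptance rule.

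\medskip\noindent\textbf{Contents.} Section~\ref{sec:prel} collects the tools and Section~\ref{sec:method} recalls the method. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and the lower bounds. Section~\ref{sec:repair} treats the corrected update, and Section~\ref{sec:concl} lists open questions.

\section{Notations and preliminaries}\label{sec:prel}

Vectors carry the Euclidean norm and derivatives the induced norm. We write $T_p^F(y;x)$ for the Taylor polynomial of degree $p$ of $F$ at $x$. If $D^pF$ is $L$-Lipschitz, then \cite{Nes}
\begin{equation}\label{eq:taylor}
|F(y)-T_p^F(y;x)|\le\frac{L\norm{y-x}^{p+1}}{(p+1)!},\qquad
\norm{\nabla F(y)-\nabla T_p^F(y;x)}\le\frac{L\norm{y-x}^p}{p!}.
\end{equation}
We also need Whitney's partition of unity, in the following form \cite[Theorem 1.4.10]{Hor}.

\begin{lemma}\label{lem:pu}
Let $r:\R^n\to(0,\infty)$ be $1$-Lipschitz. There is a locally finite smooth partition of unity $(\phi_i)$, with $\phi_i$ supported in a ball $B_i$, such that each point lies in at most $C_n$ balls and
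\[
\operatorname{diam}B_i\le r(w),\qquad \norm{D^m\phi_i(w)}\le C_{m,n}\,r(w)^{-m}\qquad(w\in B_i,\ m\ge0).
\]
\end{lemma}

\section{The nonmonotone higher-order method}\label{sec:method}

\begin{assumption}\label{ass}
The function $h$ is proper, closed and convex, $D^pF$ is $L$-Lipschitz, and $f$ is convex. The point $x_0$ lies in $\operatorname{dom}h$, and $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.
\end{assumption}

Put $s_M(y;x)=T_p^F(y;x)+\frac{M}{(p+1)!}\norm{y-x}^{p+1}$. The following is the method of \cite{Nab}, except that no lower bound is imposed on the weights.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{NHOTA.} Choose $M_{\min},\tilde M>0$, $\theta\ge0$ and weights $u_k\in(0,1]$. Set $\mu=\tilde M/(p+1)!$, $\cR_0=f(x_0)$ and $M=M_{\min}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Find $y$ and $g\in\partial h(y)$ with
\[
s_M(y;x_k)+h(y)\le f(x_k),\qquad \norm{\nabla s_M(y;x_k)+g}\le\theta\norm{y-x_k}^p.
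\]
\item If $f(y)>\cR_k-\mu\norm{y-x_k}^{p+1}$, double $M$ and return to step 1.
\item Set $x_{k+1}=y$, $M_k=M$, and then $M=\max\{M_k/2,M_{\min}\}$.
\item Set $\cR_{k+1}=(1-u_{k+1})\cR_k+u_{k+1}f(x_{k+1})$.
\end{enumerate}}}
\medskip

We call the method \emph{exact} if $y$ is always a global minimizer of $s_M(\cdot;x_k)+h$. This choice is admissible for every $\theta$. Throughout, we write
\[
d_k=x_{k+1}-x_k,\qquad \delta_k=\cR_k-f^*,\qquad G_k=\cR_k-f(x_{k+1}),
\]
\[
M_{\max}=\max\{M_{\min},2(L+\tilde M)\},\qquad
\cH=\mu^{-p}D^{p+1}\Big(\frac{L+M_{\max}}{p!}+\theta\Big)^{p+1}.
\]

\section{Convex convergence analysis}\label{sec:upper}

The first lemma follows the arguments of \cite{Nab}.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass} hold. For all $k$ we have $f(x_k)\le\cR_k\le f(x_0)$, $M_k\le M_{\max}$, $G_k\ge\mu\norm{d_k}^{p+1}$ and $\delta_k-\delta_{k+1}=u_{k+1}G_k$. Moreover, at least one of the following holds:
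\begin{equation}\label{eq:types}
\text{\rm(I)}\quad G_k\ge\delta_k/2,\qquad\qquad
\text{\rm(II)}\quad \mu\norm{d_k}^{p+1}\ge\cH^{-1/p}(\delta_k/2)^{(p+1)/p}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $f(x_k)\le\cR_k$. By \eqref{eq:taylor} and step 1, a trial point satisfies $f(y)\le f(x_k)-\frac{M-L}{(p+1)!}\norm{y-x_k}^{p+1}$, so it is accepted if $M\ge L+\tilde M$. Acceptance means $G_k\ge\mu\norm{d_k}^{p+1}$, and step 4 then gives $f(x_{k+1})\le\cR_{k+1}\le\cR_k$. The first assertions follow by induction.

By \eqref{eq:taylor} and step 1, the subgradient $\nabla F(x_{k+1})+g$ of $f$ has norm at most $(\frac{L+M_{\max}}{p!}+\theta)\norm{d_k}^p$. Since $x_{k+1}$ is within distance $D$ of a minimizer, convexity gives
\[
(f(x_{k+1})-f^*)^{p+1}\le\cH\,(\mu\norm{d_k}^{p+1})^p.
\]
If (I) fails, then $f(x_{k+1})-f^*=\delta_k-G_k>\delta_k/2$, and (II) follows.
\end{proof}

\begin{theorem}\label{th:upper}
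Let Assumption~\ref{ass} hold. For arbitrary weights and all $k\ge1$,
\[
f(x_k)-f^*\le\delta_k\le\max\Big\{\delta_0e^{-U_k/4},\ 2\cH\Big(\frac{4p}{U_k}\Big)^p\Big\}.
\]
\end{theorem}

\begin{proof}
Assume that $\delta_k>0$ and let $i<k$. In case (I) we have $\log(\delta_i/\delta_{i+1})\ge u_{i+1}/2$. In case (II),
\begin{equation}\label{eq:typeII}
\delta_{i+1}^{-1/p}-\delta_i^{-1/p}\ge\frac{\delta_i-\delta_{i+1}}{p\,\delta_i^{(p+1)/p}}\ge\frac{u_{i+1}}{2p(2\cH)^{1/p}}.
\end{equation}
As $(\delta_i)$ is nonincreasing, summation gives $U_k\le2\log(\delta_0/\delta_k)+2p(2\cH/\delta_k)^{1/p}$. One of the two terms is at least $U_k/2$.
\end{proof}

\subsection{Improved rates for the first-order method}

For the arithmetic mean, Theorem~\ref{th:upper} gives only $\mathcal O((\log k)^{-p})$. When $p=1$, the classical distance estimate for proximal gradient steps \cite{BT} provides a telescoping sum that does not involve the weights.

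\begin{theorem}\label{th:first}
Let Assumption~\ref{ass} hold with $p=1$ and $F$ convex, and let the method be exact. Put $B=M_{\max}D^2/2$ and $\kappa_1=(1+L/\tilde M)M_{\max}/M_{\min}$.
\begin{enumerate}
\item If $u_k\ge u$ for all $k$ and $0<\eps<\delta_0$, then $\delta_k\le\eps$ for all
\[
k\ge\frac{2B}{\eps}+\Big(1+\frac{\kappa_1}{u}\Big)\Big\lceil\log_2\frac{\delta_0}{\eps}\Big\rceil.
\]
\item If $u_k\ge a/k$ for all $k$, with $a\in(0,1]$, then $\delta_k\le C(\delta_0+B)k^{-\alpha}$. Here $\alpha=\log_2(1+\frac{a}{2\kappa_1})$, and $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x^*$ be a minimizer and $r_k=\norm{x_k-x^*}$. The function $s_{M_k}(\cdot;x_k)+h$ is $M_k$-strongly convex, it is minimized at $x_{k+1}$, and its value at $x^*$ is at most $f^*+M_kr_k^2/2$. With \eqref{eq:taylor} this gives
\[
f(x_{k+1})-f^*\le\tfrac{M_k}{2}(r_k^2-r_{k+1}^2)+\tfrac L2\norm{d_k}^2.
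\]
Add $G_k$, use $\tilde M\norm{d_k}^2\le2G_k$, and multiply by $M_{\max}/M_k\ge1$. We obtain
\[
\delta_k\le\tfrac{M_{\max}}2(r_k^2-r_{k+1}^2)+\kappa_1(\delta_k-\delta_{k+1})/u_{k+1}.
\]
Let $j<k$ and $m\ge\kappa_1/\min_{j<i\le k}u_i$. Summation yields $(k-j)\delta_k\le B+m(\delta_j-\delta_k)$, that is,
\begin{equation}\label{eq:window1}
\delta_k\le\frac{B+m\delta_j}{k-j+m}.
\end{equation}
For the first claim take $m=\kappa_1/u$. If $\delta_j\le2\Delta$ and $k-j\ge B/\Delta+m$, then \eqref{eq:window1} gives $\delta_k\le\Delta$. Apply this with $\Delta=2^i\eps$ for $i=\lceil\log_2(\delta_0/\eps)\rceil-1,\dots,0$.

For the second claim take $k=2j$ and $m=2j\kappa_1/a$. Then $\delta_{2j}\le2^{-\alpha}\delta_j+B/j$. Since $2^\alpha\le3/2$, iteration along the powers of two and the monotonicity of $(\delta_k)$ give the result.
\end{proof}

\begin{remark}
The term $u^{-1}\log(1/\eps)$ cannot be dropped. Let $\tilde M\le M_{\min}=1$, $h=0$ and $u_k=u$. Take $F(x)=x^2$ for $|x|\le1$ and $F(x)=2|x|-1$ otherwise, and start at $x_0=2+r$ with $0<r<1$. The next iterates are $r,-r,r,\dots$ at least as long as $(1-u)^k\ge r^2$, because $\cR_k-r^2\ge3(1-u)^k$ and the test asks for a margin of at most $2r^2$.
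\end{remark}

\section{A matching lower bound for $p\ge2$}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $p\ge2$ and $M_{\min},\tilde M>0$. There are $L,c>0$, depending only on these three numbers, with the following property. For all nonincreasing weights, all $K\ge1$ and all $D>0$, there are a convex $F\in C^\infty(\R^6)$ and a point $x_0$ such that Assumption~\ref{ass} holds with $h=0$, $\norm{\nabla^2F}\le LD^{p-1}$, and exact NHOTA satisfies
\[
\frac{c\,D^{p+1}}{(1+U_K)^p}\le F(x_k)-\min F\le\frac{L\,D^{p+1}}{(1+U_K)^p}\qquad(0\le k\le K).
\]
All subproblems of the first $K$ iterations are strictly convex.
\end{theorem}

The idea is as follows. A mixed second derivative can cancel the component of the gradient that points away from the minimizer. This produces attracting cycles of period two, which we place all around a sphere of radius $N\approx1+U_K$. A motionless cycle would soon be rejected, because $\cR_k$ would come down to its level. We therefore carve into the sphere a long winding valley, along which the cycle slides just fast enough to stay below $\cR_k$.

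Multiplying $F$, $M_{\min}$ and $\tilde M$ by a common factor does not change the iterates. So we assume that $M_{\min}=p!$, and the corresponding regularizer is $\norm d^{p+1}/(p+1)$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $p$ and on the numbers $A_m$ below, which will be absolute.

\subsection{A long valley in a bounded set}

Let $N,T\ge1$ and $I=[-1,T+1]$. Consider $\sigma,b\in C^\infty(I)$ such that $\sigma$ is nonincreasing and, for all $m\ge1$,
\begin{equation}\label{eq:data}
\frac1N\le\sigma\le1,\quad\int_I\sigma\le1,\quad|\sigma'|\le\frac{\sigma}{10},\quad|\sigma^{(m)}|\le A_m\sigma,\quad 0<b\le1,\quad|b^{(m)}|\le A_m.
\end{equation}

\begin{lemma}\label{lem:valley}
There are a constant $\kappa\in(0,\frac12]$, a point $w_0\in\R^4$ and a function $\psi\in C^\infty(\R^4)$, supported in the unit ball, such that
\begin{equation}\label{eq:psi}
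\norm{D^m\psi}\le CN^{\max\{m-2,0\}/2}\qquad(0\le m\le p+1)
\end{equation}
and the following holds. Let $\bar s<\int_0^Tdt/b(t)$, and let $w:[0,\bar s]\to\R^4$ be a Lipschitz path with $w(0)=w_0$ and
\begin{equation}\label{eq:flow}
\norm{\dot w+\nabla\psi(w)}\le\tfrac1{10}\norm{\nabla\psi(w)}\quad\text{a.e.}
\end{equation}
Then $\norm{w}\le\frac1{10}$, and there is a Lipschitz function $t:[0,\bar s]\to[0,T)$ with $t(0)=0$ and
\begin{equation}\label{eq:clock}
\tfrac\kappa2\,b(t)\le\dot t\le b(t),\qquad-\tfrac{d}{ds}\psi(w)\ge c\,\sigma(t)b(t)\,\dot t\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.} Put $\rho=\sqrt\sigma$ and $\tau(t)=\int_{-1}^t\sigma$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Identify $\R^4$ with $\mathbb C^2$, with basis $e_0,e_1$, and define the finite sum
\[
\gamma(t)=\frac1{40}\sum_{j\ge0}\chi(10^j\rho(t))\,10^{-j}\exp\big(\mathrm i\,100^j\tau(t)\big)\,e_{j\bmod2}.
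\]
The $j$-th term vanishes unless $100^j\sigma\le4$, and its cutoff is constant where $100^j\sigma<1$. So each of its derivatives of positive order is $O(10^j\sigma)$. Summing over $10^j\le2/\rho$ gives
\begin{equation}\label{eq:gup}
\norm\gamma\le\tfrac1{30},\qquad\norm{\gamma^{(m)}}\le C\rho\quad(1\le m\le p+2).
\end{equation}
We claim that, for $t<t'$ and $\Delta=\tau(t')-\tau(t)$,
\begin{equation}\label{eq:glow}
\norm{\gamma(t')-\gamma(t)}\ge c\min\{\Delta/\rho(t),\sqrt\Delta\}.
\end{equation}
Let $j\ge0$ be the largest integer with $10^j\rho(t)\le1$ and $\zeta:=100^j\Delta\le4$. All cutoffs of index at most $j$ equal $1$ at $t$ and at $t'$. Consider the coordinate $j\bmod2$ of $40(\gamma(t')-\gamma(t))$. Term $j$ has modulus $2\cdot10^{-j}\sin(\zeta/2)$. The terms $j-2,j-4,\dots$ contribute at most $10^{-j}\zeta/99$, and the terms $j+2,j+4,\dots$ at most $2\cdot10^{-j}/99$.

If $\zeta>0.04$, then $2\sin(\zeta/2)-(\zeta+2)/99\ge0.01$, by concavity on $[0.04,4]$. Since $10^{-j}\ge\sqrt\Delta/2$, we get \eqref{eq:glow}. If $\zeta\le0.04$, the maximality of $j$ gives $10^{j+1}\rho(t)>1$. Then $\Delta<4\sigma(t)$ and $\sigma(t')\ge\sigma(t)-\Delta/10\ge\sigma(t)/2$. So the terms $j+2,j+4,\dots$ vanish at both points, and the coordinate has modulus at least $10^{-j}\zeta/2\ge\Delta/(20\rho(t))$. This proves \eqref{eq:glow}.

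On an interval of length one, $\rho$ varies by a factor less than $2$. Hence \eqref{eq:glow} implies, for all $t,t'\in I$,
\begin{gather}
\norm{\gamma'(t)}\ge c\rho(t),\qquad\norm{\gamma(t')-\gamma(t)}\ge c\rho(t)\min\{|t'-t|,1\},\label{eq:sep}\\
|\tau(t')-\tau(t)|\le C\big(\norm{\gamma(t')-\gamma(t)}^2+\rho(t)^2+\rho(t')^2\big).\label{eq:whit}
\end{gather}

\emph{Step 2: the function near the curve.} Define $a(t)=-\kappa\int_0^tb\norm{\gamma'}^2$, where $\kappa\le\frac12$ is fixed in Step 4. Then $|a^{(m)}|\le C\sigma$ for $1\le m\le p+1$. In particular $|a|\le C$, and \eqref{eq:whit} also holds with $a$ in place of $\tau$.

Fix a small constant $c_1\le\frac1{20}$. Let $t_0\in[0,T]$ and $\norm{w-\gamma(t_0)}\le3c_1\rho(t_0)$. By \eqref{eq:sep}, a point $\gamma(t)$ nearest to $w$ has $|t-t_0|\le Cc_1$. On this interval the second derivative of $\norm{w-\gamma(t)}^2$ is at least $c\rho(t_0)^2$. So the nearest point $\gamma(t(w))$ is unique. After rescaling by $\rho(t_0)$, the implicit function theorem and \eqref{eq:gup} show that $t(w)$ is smooth, with $\norm{D^mt(w)}\le C\rho(t_0)^{-m}$ for $1\le m\le p+1$. Put
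\[
n(w)=w-\gamma(t(w)),\qquad\psi^0(w)=a(t(w))+\tfrac12\norm{n(w)}^2.
\]
Then $\norm{D^m(\psi^0-a(t_0))(w)}\le C\rho(t_0)^{2-m}$ for $0\le m\le p+1$.

\emph{Step 3: extension.} Let $\mathcal T$ be the union of the open balls with center $\gamma(t)$ and radius $c_1\rho(t)$, $t\in[0,T]$. Apply Lemma~\ref{lem:pu} to
\[
r(w)=\min_{t\in I}\{\norm{w-\gamma(t)}+c_1\rho(t)\}.
\]
Suppose that $B_i$ meets one of the balls forming $\mathcal T$, say the one with parameter $t_i$. Then $B_i$ lies within $3c_1\rho(t_i)$ of $\gamma(t_i)$, and \eqref{eq:sep} gives $c_1\rho(t_i)/2\le r\le4c_1\rho(t_i)$ on $B_i$. In this case put $\psi_i=\psi^0$. Otherwise let $t_i$ attain the minimum defining $r$ at the center of $B_i$, and put $\psi_i\equiv a(t_i)$.

In both cases $\norm{w-\gamma(t_i)}+\rho(t_i)\le Cr(w)$ on $B_i$. By \eqref{eq:whit}, $|a(t_i)-a(t_j)|\le Cr^2$ on $B_i\cap B_j$. Therefore, on $B_j$, the $m$-th derivative of
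\[
\sum_i\phi_i\psi_i-a(t_j)=\sum_i\phi_i\,(\psi_i-a(t_j))
\]
has norm at most $Cr^{2-m}$. On the unit ball, $c_1N^{-1/2}\le r\le2$. Let $\psi$ be $\sum_i\phi_i\psi_i$ times a fixed cutoff that is supported in the unit ball and equals $1$ for $\norm w\le\frac12$. Then \eqref{eq:psi} holds, and $\psi=\psi^0$ on $\mathcal T\subset\{\norm w\le\frac1{10}\}$.

\emph{Step 4: paths.} Let $w_0=\gamma(0)$ and $q(t)=\kappa b(t)\norm{\gamma'(t)}$. In $\mathcal T$ we have $n\perp\gamma'$ and
\[
\nabla t=\frac{\iota\,\gamma'}{\norm{\gamma'}^2},\qquad\nabla\psi=-\iota q\frac{\gamma'}{\norm{\gamma'}}+n,\qquad
\iota:=\frac{\norm{\gamma'}^2}{\norm{\gamma'}^2-\langle n,\gamma''\rangle}.
\]
Take $\kappa$ so small that $q\le c_1\rho/2$, and that $\norm n\le q$ implies $\iota\in[0.9,1.1]$. Put $t(s)=t(w(s))$. As long as $\norm n\le q$ and $t\le T$, we have $0.9q\le\norm{\nabla\psi}\le1.5q$, and \eqref{eq:flow} gives
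\[
|\dot t-\kappa b\iota^2|\le0.15\,\kappa b\iota,\qquad\tfrac d{ds}\norm n\le-\norm n+0.15q,\qquad-\tfrac d{ds}\psi(w)\ge0.7q^2.
\]
The first and third inequalities, with \eqref{eq:sep}, imply \eqref{eq:clock}. They also give $\dot t\le2\kappa b$, so $|\frac d{ds}q(t)|\le C\kappa^2\rho b\le q/10$ for small $\kappa$. Thus $\norm n-q$ decreases whenever $q/2\le\norm n\le q$. It is negative at $s=0$, so it never reaches zero. Finally, $\dot t\le b$ and the bound on $\bar s$ prevent $t$ from reaching $T$.
\end{proof}

\subsection{A convex function with a sphere of attracting cycles}

Fix even convex functions $\vartheta,\varphi\in C^\infty(\R)$ such that $\vartheta(z)=z^2/2$ near $0$, $|\vartheta'|\le\frac14$, $\vartheta''$ has compact support, and $\varphi(y)=|y|-\frac12$ for $|y|\ge\frac14$. Define
\[
\Phi(z,y)=z+2\varphi(y)+\vartheta(z)+\vartheta(z+\varphi(y)).
\]
This expression is convex in $(z,\varphi)$ and increasing in $\varphi$, so $\Phi$ is convex. It is even in $y$, and $\frac12\le\partial_z\Phi\le\frac32$. Near $(0,\frac12)$ it is quadratic, and
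\[
\Phi(0,\tfrac12)=0,\qquad\nabla\Phi(0,\tfrac12)=\begin{pmatrix}1\\2\end{pmatrix},\qquad\nabla^2\Phi=H:=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
Since $p\ge2$, the exact step $d$ for $\Phi$ from a nearby point solves $\nabla\Phi+Hd+\norm d^{p-1}d=0$. At $(0,\frac12)$ the solution is $d=(0,-1)$. By symmetry, the step map exchanges the points $(0,\pm\frac12)$.

The Jacobian of this map at $(0,\frac12)$ is $(H+\Lambda)^{-1}\Lambda$, where $\Lambda=\operatorname{diag}(1,p)$. In the norm $\norm{\Lambda^{1/2}\cdot}$ its operator norm is $\norm{(I+\Lambda^{-1/2}H\Lambda^{-1/2})^{-1}}<1$. Hence there are small closed ellipses $E_\pm$, centered at $(0,\pm\frac12)$, such that the step maps $E_\pm$ into the interior of $E_\mp$. We take them so small that $\Phi$ is quadratic near each of them and that, on $E=E_+\cup E_-$,
\begin{equation}\label{eq:E}
|\Phi|\le1,\quad|z|\le1,\quad|y|\le\tfrac34,\quad\norm d<2,\quad\big|\norm d^{p-1}-1\big|<0.01.
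\end{equation}

Write the points of $\R^6$ as $x=(\xi,y)$ with $\xi=(\xi^0,\xi')\in\R\times\R^4$. Let $\chi_0$ be a smooth cutoff that is supported in $[\frac12,2]$ and equals $1$ on $[\frac34,\frac32]$. With $\psi$ from Lemma~\ref{lem:valley} and $\eta\in(0,1]$, put
\[
z(\xi)=\sqrt{2N^2+2\norm\xi^2}-2N,\qquad\omega(\xi)=\xi'/\xi^0,\qquad Q(\xi)=\eta N\chi_0(\norm\xi/N)\,\psi(\omega(\xi)),
\]
where $Q=0$ for $\xi^0\le0$. Finally, define
\[
F_1(\xi,y)=\Phi(z(\xi),y)+Q(\xi),\qquad
\cZ=\{(\xi,y):(z(\xi),y)\in E,\ \xi^0>0,\ \norm{\omega(\xi)}\le\tfrac1{10}\}.
\]

\begin{lemma}\label{lem:trap}
There are constants $\eta$ and $N_0$ such that the following holds for $N\ge N_0$.
\begin{enumerate}
\item $F_1$ is smooth and convex, $|Q|\le N/10$, $\norm{\nabla F_1}\le5$, and $\norm{D^mF_1}\le C$ for $2\le m\le p+1$.
\item For $x=(\xi,y)\in\cZ$, the model $s_{p!}(\cdot;x)$ of $F_1$ is strictly convex. Its minimizer $x_+=(\xi_+,y_+)$ satisfies $\norm{x_+-x}\le2$, $(z(\xi_+),y_+)\in E$, $\xi_+^0>0$ and
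\begin{equation}\label{eq:drift}
\Big\lVert\frac N\eta\big(\omega(\xi_+)-\omega(\xi)\big)+\nabla\psi(\omega(\xi))\Big\rVert\le\frac1{15}\norm{\nabla\psi(\omega(\xi))}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $z$ is convex, $\norm{\nabla z}\le\sqrt2$, $\norm{D^mz}\le CN^{1-m}$, and $\nabla^2z\succeq I/(8N)$ for $\norm\xi\le2N$. By \eqref{eq:psi},
\begin{equation}\label{eq:Q}
|Q|\le C\eta N,\qquad\norm{\nabla Q}\le C\eta,\qquad\norm{D^mQ}\le C\eta/N\quad(2\le m\le p+1).
\end{equation}
Since $\partial_z\Phi\ge\frac12$, for small $\eta$, $\norm\xi\le2N$ and $d=(d_\xi,d_y)$ we get
\begin{equation}\label{eq:hess}
D^2F_1[d]^2\ge D^2\Phi\big[(\langle\nabla z,d_\xi\rangle,d_y)\big]^2+\frac{\norm{d_\xi}^2}{32N}.
\end{equation}
For $\norm\xi\ge2N$ we have $Q=0$. This proves the first assertion.

Now let $x\in\cZ$, so that $\norm\xi=N+O(1)$. Write $d_\xi=d_\parallel\hat\xi+d_\perp$, where $\hat\xi=\xi/\norm\xi$ and $d_\perp\perp\xi$. The Taylor polynomial of $z(\xi+d_\xi)-z(\xi)$ is $d_\parallel$ plus a polynomial with coefficients $O(1/N)$. Hence
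\begin{equation}\label{eq:split}
T_p^{F_1}(x+d;x)=\Phi_2(d_\parallel,d_y)+\Pi(d)+T_p^Q(\xi+d_\xi;\xi),
\end{equation}
where $\Phi_2$ is the quadratic expansion of $\Phi$ at $(z(\xi),y)$ and $\Pi$ has coefficients $O(1/N)$. By rotational symmetry, $\Pi$ is a polynomial in $d_\parallel$, $d_y$ and $\norm{d_\perp}^2$.

By \eqref{eq:hess} and $H\succ0$, we have $\nabla^2F_1(x)\succeq(c/N)I$. So the Hessian of the model at $x+d$ is at least
\[
\Big(\frac cN-\frac CN\sum_{m=1}^{p-2}\norm d^m+\norm d^{p-1}\Big)I.
\]
The first term dominates the sum when $\norm d$ is below a small constant. Otherwise the last term dominates it, provided $N$ is large. Thus the model is strictly convex.

As $\eta$ and $1/N$ tend to zero, the nonconstant coefficients of the last two terms of \eqref{eq:split} tend to zero uniformly. Without these terms the model has a unique minimizer, namely the planar step with $d_\perp=0$. By compactness of $E$, the true step $d=x_+-x$ converges to it uniformly. Also $z(\xi_+)=z(\xi)+d_\parallel+O(1/N)$. For small $\eta$ and large $N$ we conclude that $(z(\xi_+),y_+)\in E$, that $\xi_+^0>0$, and that $d$ satisfies the last two bounds in \eqref{eq:E}.

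It remains to prove \eqref{eq:drift}. The error must be relative, because $\nabla\psi$ can be arbitrarily small. Near $\xi$ the function $Q$ is homogeneous of degree zero. Therefore $\nabla Q(\xi)\perp\xi$ and $\nabla Q(\xi+\lambda\hat\xi)=(1+\lambda/\norm\xi)^{-1}\nabla Q(\xi)$ for small $\lambda$. Taking Taylor polynomials in $\lambda$ gives
\[
\nabla T_p^Q(\xi+d_\parallel\hat\xi;\xi)=(1+O(1/N))\nabla Q(\xi).
\]
By \eqref{eq:Q}, adding $d_\perp$ to the argument changes the left side by $O(\norm{d_\perp}/N)$. The gradient of $\Pi$ with respect to $d_\perp$ is also $O(\norm{d_\perp}/N)$. Stationarity of the model in $d_\perp$ therefore reads
\[
\norm d^{p-1}d_\perp+\nabla Q(\xi)=O\big((\norm{d_\perp}+\norm{\nabla Q(\xi)})/N\big).
\]
For large $N$ this yields $\norm{d_\perp+\nabla Q(\xi)}\le0.02\norm{\nabla Q(\xi)}$.

Let $w=\omega(\xi)$ and $J=N\,D\omega(\xi)$. Then $\nabla Q(\xi)=\eta J^\top\nabla\psi(w)$ and
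\[
JJ^\top=N^2\norm\xi^{-2}(1+\norm w^2)(I+ww^\top),
\]
so $\norm{JJ^\top-I}\le0.03$ for large $N$. Since $\omega(\xi+d_\parallel\hat\xi)=w$, we have $N(\omega(\xi_+)-w)=Jd_\perp+O(\norm{d_\perp}/N)$. The relative error in \eqref{eq:drift} is thus at most $0.03+1.03\cdot0.02+O(1/N)<1/15$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $U=U_K$. The points $x_0,\dots,x_K$ do not depend on later weights, so we set $u_k=0$ for $k>K$. We use four constants that depend only on $p$ and $\mu$. They are chosen in this order: $A$ large, $u_*\le\frac12$ small, $G$ large, and $A'$ large. Put
\begin{gather*}
N=\lceil A'(1+U)\rceil,\qquad\bar\lambda=\max\{1,2\mu\},\qquad n_0=\lceil2\bar\lambda(\mu+1)\rceil,\\
k_0=\#\{k:u_k>u_*\}\le U/u_*,\qquad k_1=k_0+2n_0,\qquad\bar u_i=u_{k_1+i}\quad(i\ge1).
\end{gather*}
The method will enter $\cZ$ at iteration $k_1$. The weights $\bar u_i$ are nonincreasing, they are at most $u_*$, and their sum is at most $U$. By the \emph{weight} of a set of indices we mean the sum of the corresponding $\bar u_i$.

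\medskip\emph{Step 1: choice of $b$ and $\sigma$.} Let $T_0=\lceil U\rceil$ and $i_0=NT_0$. For $i>i_0$ we have $\bar u_i\le U/i\le1/N$. Given $i_l$, let $i_{l+1}$ be the least integer for which the block $(i_l,i_{l+1}]$ has weight at least $1$. If there is none, put $i_{l+1}=i_l+N+K$ and stop. This gives at most $U+1$ blocks, each of length at least $N$ and weight at most $2$. Let $T\le2U+2$ be $T_0$ plus the number of blocks. With block $l$ we associate the \emph{cell} $(T_0+l,T_0+l+1]$.

Fix a smooth $\beta:\R\to[0,1]$ that is supported in $(0,\frac12)$ and equals $1$ on some interval. Put $b(t)=1-\nu_l\beta(t-T_0-l)$ on cell $l$, and $b=1$ outside the cells. As $\nu_l$ runs through $[0,1)$, the integral of $1/b$ over the cell runs through $[1,\infty)$. So we can choose the $\nu_l$ such that
\[
S(t):=N\int_0^t\frac{dt'}{b(t')}\qquad\text{satisfies}\qquad S(T_0+l)=i_l\quad\text{for all }l.
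\]
In particular $S(T)>K$. Next, put $\bar u(r)=\bar u_{\max\{1,\lceil r\rceil\}}$ for $r\in\R$, and
\[
\sigma(t)=\frac AN+A\int_\R\frac{\bar u(Nr)}{10\pi\cosh((t-r)/10)}\,dr.
\]
The kernel is an even probability density. Hence $\sigma$ is nonincreasing, and
\begin{equation}\label{eq:sigma}
\sigma(t)\ge A\max\{1/N,\ \bar u(Nt)/2\}.
\end{equation}
The derivative bounds in \eqref{eq:data} are inherited from the kernel and from $\beta$, with absolute constants $A_m$. Moreover, $\sigma\le A/N+Au_*$ and $\int_I\sigma\le A(T+2+U)/N+CAu_*$. Both bounds are at most $1$ if $u_*$ is small and $A'$ is large. So Lemmas~\ref{lem:valley} and~\ref{lem:trap} apply, and \emph{their constants do not depend on $A$}.

\medskip\emph{Step 2: an orbit in $\cZ$.} Let $\bar x_0=(\bar\xi_0,\frac12)\in\cZ$, where $\norm{\bar\xi_0}=N$ and $\omega(\bar\xi_0)=w_0$. Let $\bar x_i=(\bar\xi_i,\bar y_i)$ be generated by exact steps for $F_1$ with $M=p!$, without any acceptance test.

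Suppose that $\bar x_0,\dots,\bar x_{i-1}\in\cZ$, where $i\le K$. Join $\omega(\bar\xi_0),\dots,\omega(\bar\xi_i)$ by a polygon that spends time $\eta/N$ on each edge. Since $\nabla\psi$ is $C$-Lipschitz, \eqref{eq:drift} shows that its relative change along an edge is $O(1/N)$. So the polygon satisfies \eqref{eq:flow}. Its duration is at most $K/N<S(T)/N$. Lemma~\ref{lem:valley} gives $\norm{\omega(\bar\xi_i)}\le\frac1{10}$, and hence $\bar x_i\in\cZ$. By induction, $\bar x_0,\dots,\bar x_K\in\cZ$.

Put $t_i=t(i\eta/N)$ and $v_i=Q(\bar\xi_i)$. By \eqref{eq:E} and \eqref{eq:clock},
\begin{equation}\label{eq:orbit}
|F_1(\bar x_i)-v_i|\le1,\qquad\frac{\kappa\eta}2\le S(t_i)-S(t_{i-1})\le1,\qquad v_{i-1}-v_i\ge cN\int_{t_{i-1}}^{t_i}\sigma b.
\end{equation}
We claim that there are $W,c_2>0$, depending only on $p$, such that for $0\le j<i\le K$
\begin{equation}\label{eq:window}
\bar u_{j+1}+\dots+\bar u_i\ge W\quad\Longrightarrow\quad v_j-v_i\ge c_2A.
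\end{equation}
If $t_i\le T_0$, then $b=1$ on $[0,t_i]$ and $Nt_i=S(t_i)\le i$. So \eqref{eq:sigma} and \eqref{eq:orbit} give $v_{i-1}-v_i\ge cA\bar u_i$. Next, consider the indices $i$ for which $t_i$ lies in cell $l$. They satisfy $i\ge S(t_i)>i_l$, and by \eqref{eq:orbit} there are at most $C(i_{l+1}-i_l)$ of them. The weights are nonincreasing and block $l$ has weight at most $2$, so these indices have weight at most a constant $C_1$.

Take $W=2C_1+2$. If the indices $i'\in(j,i]$ with $t_{i'}\le T_0$ have weight at least $1$, then $v_j-v_i\ge cA$. Otherwise the remaining indices occupy at least three cells, so $[t_j,t_i]$ contains a whole cell. On half of that cell $\sigma b\ge A/N$, and again $v_j-v_i\ge cA$. This proves \eqref{eq:window}.

\medskip\emph{Step 3: the orbit passes the test.} Let $\bar\cR_0\ge F_1(\bar x_0)+A$ and $\bar\cR_i=(1-\bar u_i)\bar\cR_{i-1}+\bar u_iF_1(\bar x_i)$. By \eqref{eq:orbit}, the numbers $\Gamma_i=\bar\cR_i-v_i+1$ satisfy
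\[
\Gamma_0\ge A,\qquad\Gamma_i\ge(1-\bar u_i)(\Gamma_{i-1}+v_{i-1}-v_i).
\]
Since $(v_i)$ is nonincreasing and $1-\bar u_i\ge e^{-2\bar u_i}$, all $\Gamma_i$ are nonnegative and
\[
\Gamma_i\ge e^{-2(\bar u_{j+1}+\dots+\bar u_i)}(\Gamma_j+v_j-v_i)\qquad(j\le i).
\]
Let $j$ be the largest index for which $(j,i]$ has weight at least $W$, and let $j=0$ if there is none. In both cases the weight is at most $W+1$. Using \eqref{eq:window} in the first case and $\Gamma_0\ge A$ in the second, we get $\Gamma_i\ge e^{-2W-2}\min\{1,c_2\}A$. We fix $A$ so that this is at least $2+2^{p+1}\mu$. Then
\begin{equation}\label{eq:pass}
\bar\cR_i-F_1(\bar x_{i+1})\ge\Gamma_i-2\ge\mu\norm{\bar x_{i+1}-\bar x_i}^{p+1}\qquad(0\le i<K).
\end{equation}

\medskip\emph{Step 4: entering $\cZ$.} Consider the affine function
\[
\ell(x)=F_1(\bar x_0)+\langle\nabla F_1(\bar x_0),x-\bar x_0\rangle+G(y-1),
\]
and put $\varrho=\norm{\nabla\ell}^{1/p}\ge(G-5)^{1/p}$. We first run exact NHOTA on $\ell$. For $M=\lambda p!$, the trial step $d$ has direction $-\nabla\ell$ and length $\varrho\lambda^{-1/p}$, and it decreases $\ell$ by $\lambda\norm d^{p+1}$. It is accepted if $\lambda\ge\mu$. So we always have $1\le\lambda\le\bar\lambda$, and
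\[
\cR_k-\ell(x_k)\ge(1-u_k)\big(\cR_{k-1}-\ell(x_{k-1})+\varrho^{p+1}/\bar\lambda\big).
\]
We require $u_*\le1/(2n_0)$. Then, for $k\ge k_0+n_0$,
\begin{equation}\label{eq:slack}
\cR_k-\ell(x_k)\ge(1-u_*)^{n_0}n_0\varrho^{p+1}/\bar\lambda\ge(\mu+1)\varrho^{p+1}.
\end{equation}
From this iteration on, every first trial is accepted. Since $2^{n_0}\ge\bar\lambda$, we get $M_{k_1-1}=p!$. The run on $\ell$ commutes with translations, so we can choose $x_0$ such that $x_{k_1}=\bar x_0$.

Fix a smooth convex $P:\R\to\R$ with $P(r)=0$ for $r\le-1$ and $P(r)=r$ for $r\ge1$. Define
\[
F=F_1+P(\ell-F_1).
\]
The map $(r,r')\mapsto r+P(r'-r)$ is convex and nondecreasing in each variable, so $F$ is convex. Also $F\ge\max\{F_1,\ell\}$. By convexity of $F_1$, we have $\ell-F_1\le G(y-1)$. For $G>4$ it follows that $F=F_1$ near $\{y\le\frac34\}$, a set that contains $\cZ$ and the origin.

For $k<k_1$ we have $x_k=\bar x_0+r\nabla\ell/\norm{\nabla\ell}$ with $r\ge\varrho$. Hence $(\ell-F_1)(x_k)\ge\varrho(G-10)-G/2$. We fix $G$ so large that this exceeds $1$ and that $\varrho^{p+1}\ge G/2+2A$. Then $F=\ell$ near $x_0,\dots,x_{k_1-1}$.

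It follows that the runs on $F$ and on $\ell$ produce the same points $x_0,\dots,x_{k_1}$. Indeed, the models agree. Rejected trials remain rejected, because $F\ge\ell$. The accepted points have the same values, except for $F(\bar x_0)=\ell(\bar x_0)+G/2$, and there \eqref{eq:slack} gives
\[
\cR_{k_1-1}-F(\bar x_0)\ge\mu\varrho^{p+1}+2A.
\]
So this point is accepted too, and $\cR_{k_1}\ge F(\bar x_0)+A$. By \eqref{eq:pass}, the run on $F$ continues with $M=p!$ and $x_{k_1+i}=\bar x_i$ for $0\le i\le K$. All models met so far are strictly convex.

\medskip\emph{Step 5: values and scaling.} From now on, constants may also depend on $\mu$. For large $N$,
\[
\min F\le F_1(0)\le\Phi(0,0)-\tfrac12(2-\sqrt2)N\le-N/4.
\]
On the other hand, $F(\bar x_i)\ge-1-N/10$, and $F(x_k)\ge F(\bar x_0)$ for $k<k_1$. Hence $F(x_k)-\min F\ge N/8$ for all $k\le K$. Furthermore,
\[
F(x_0)\le F(\bar x_0)+k_1\varrho^{p+1}\le CN,\qquad F(\xi,y)\ge F_1(\xi,y)\ge\norm\xi+2|y|-CN.
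\]
So $F(x_0)-\min F\le CN$, and the level set of $x_0$ has diameter at most $C_0N$ for a constant $C_0\ge1$. The derivatives of $F$ of orders $1,\dots,p+1$ are bounded by $C$.

Finally, let $r=D/(C_0N)$, and replace $F$ by $r^{p+1}F(\cdot/r)$ and $x_0$ by $rx_0$. The iterates are multiplied by $r$, while the parameters $M_k$ and the bound on $D^{p+1}F$ do not change. The level set now has diameter at most $D$, the Hessian is bounded by $CD^{p-1}$, and the errors lie between $cD^{p+1}N^{-p}$ and $CD^{p+1}N^{-p}$. Since $N=\lceil A'(1+U_K)\rceil$, the proof is complete.\qed

\subsection{Consequences}

\begin{corollary}\label{cor:main}
Fix $p\ge2$, $M_{\min}$, $\tilde M$ and $\theta$, and let $L$ be at least the constant of Theorem~\ref{th:lower}. Consider all problems that satisfy Assumption~\ref{ass} with $D=1$ and $f(x_0)-f^*\le L$. For nonincreasing weights, the worst-case value of $\min_{k\le K}f(x_k)-f^*$ for NHOTA is $\Theta((1+U_K)^{-p})$, with constants independent of $K$ and of the weights. In particular, for small $\eps$, the worst-case number of iterations needed to reach accuracy $\eps$ is
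\[
\Theta\big(u^{-1}\eps^{-1/p}\big)\quad\text{if }u_k\equiv u,\qquad\qquad
\exp\big(\Theta(\eps^{-1/p})\big)\quad\text{if }u_k=\frac1{k+1}.
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:lower}, using $\delta_K\le\delta_0\le L$ when $U_K\le1$. In the two special cases, $U_K=uK$ and $U_K=\log K+O(1)$.
\end{proof}

\begin{remark}
For $D=1$, the functions of Theorem~\ref{th:lower} have $L$-Lipschitz gradients. By Theorem~\ref{th:first}, the first-order method with the arithmetic mean has error $\mathcal O(K^{-\alpha})$ on these same functions, with constants independent of $K$. The method of order $p\ge2$ has error at least $c(1+\log K)^{-p}$.
\end{remark}

\begin{remark}
Some lower bound on $L$ is necessary. If $M_{\min}\ge L+\tilde M$, every first trial is accepted and the weights play no role. Theorem~\ref{th:lower} concerns the situation for which the adaptive choice of $M$ is designed, where $M_{\min}$ underestimates $L$. A fixed factor is enough.
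\end{remark}

\section{A reference update with additive cost}\label{sec:repair}

In the example above, the margin $\cR_k-f(x_{k+1})$ pays for about $1/u_k$ steps before it is used up. We can prevent this by deducting each payment from the reference value. Replace step 4 of NHOTA by
\begin{equation}\label{eq:new}
\cR_{k+1}=(1-u_{k+1})\big(\cR_k-\mu\norm{x_{k+1}-x_k}^{p+1}\big)+u_{k+1}f(x_{k+1}).
\end{equation}
The method still allows $f$ to increase. The deduction is related to the accumulated predicted decrease in Toint's nonmonotone trust-region method \cite{Toi}.

\begin{theorem}\label{th:repair}
Let Assumption~\ref{ass} hold with $p\ge1$, let the weights be nonincreasing, and use the update \eqref{eq:new}. Let $0<\eps<\delta_0$ and $n_\eps=\lceil2p(2\cH/\eps)^{1/p}\rceil$. Then $f(x_k)-f^*\le\eps$ whenever
\[
U_k-U_{n_\eps}\ge2\log(\delta_0/\eps).
\]
For $u_k\equiv u$ this holds if $k\ge n_\eps+\frac2u\log(\delta_0/\eps)$. For $u_k=1/(k+1)$ it holds if $k\ge(n_\eps+2)(\delta_0/\eps)^2$.
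\end{theorem}

\begin{proof}
By the acceptance test, \eqref{eq:new} still gives $f(x_{k+1})\le\cR_{k+1}\le\cR_k$. So Lemma~\ref{lem:basic} remains valid, except that now
\[
\delta_i-\delta_{i+1}=u_{i+1}G_i+(1-u_{i+1})\mu\norm{d_i}^{p+1}\ge\max\{u_{i+1}G_i,\ \mu\norm{d_i}^{p+1}\}.
\]
Suppose that $\delta_k>\eps$. In case (II) of \eqref{eq:types}, inequality \eqref{eq:typeII} now holds with $1$ in place of $u_{i+1}$. Hence this case occurs for at most $n_\eps$ indices $i<k$, and their weights $u_{i+1}$ add up to at most $U_{n_\eps}$. The other indices satisfy (I), so their weights add up to less than $2\log(\delta_0/\eps)$. This contradicts the hypothesis on $U_k$. For the arithmetic mean, use $U_k-U_n\ge\log\frac{k+2}{n+2}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

On convex problems, the memory of the averaged acceptance rule adds to the complexity of the proximal gradient method, but it multiplies the complexity of NHOTA for every order $p\ge2$. The update \eqref{eq:new} removes the multiplicative loss.

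Several questions remain. We do not know whether six is the smallest dimension in which Theorem~\ref{th:lower} holds. As is usual for worst-case bounds, our function depends on the horizon $K$, and it would be interesting to have one function that is slow at infinitely many iterations. Finally, the lower bound uses the monotonicity of the weights, and the sharp rate for oscillating weights is open.

\end{document}
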